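# THE EXACT LOSS IN THE METHOD OF AUXILIARY FUNCTIONS FOR INFINITE-HORIZON PROBLEMS WITH QUADRATIC COSTS AND CONVEX RETURNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sufficient condition of Nehari, extended to infinite horizon by Blot and Hayek, asks for a total derivative whose subtraction makes the Lagrangian concave. We measure how much stronger this is than concavity of the functional. We treat unconstrained problems with a convex quadratic cost, positive definite in the velocity, and a convex return $U$ with bounded Hessian. For every such $U$, the worst ratio between the weights of $U$ allowed by the two conditions is exactly the squared Gaussian cotype 2 constant of a seminorm built from $U''$. The supremum over $U$ is $2\pi/(\pi+2)$ for two state variables, and is asymptotic to $n/(2\log n)$ for $n$ state variables. Autonomous discounted problems already give these last two values. No finite ratio exists for nonquadratic costs.

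**AMS Subject Classification.** 49K05, 46B07, 91B62.

**Keywords and phrases:** calculus of variations, infinite horizon, auxiliary functions, Gaussian cotype.

## INTRODUCTION

This paper concerns the problem

$$\text{Maximize } J(x)=\int_0^{+\infty}L(t,x(t),\dot x(t))\,dt,\qquad x(0)=\eta\in\mathbb R^n,$$

when $L$ is not concave. Following Nehari [11], Blot and Hayek ([3], Th. 7) prove that an extremal is optimal in the overtaking sense under two hypotheses. The first is that $L-G_t-G_x\cdot\dot x$ is concave in $(x,\dot x)$ for some *auxiliary function* $G(t,x)$. The second is a transversality condition at infinity.

The first hypothesis makes the functional concave on curves with fixed ends, and their argument rests on this concavity. We ask how much is lost by requiring an auxiliary function instead. We answer for the Lagrangians

$$L_\theta(t,x,v)=-\tfrac12\,q(t,x,v)+\theta\,a(t)\,U(x),\qquad\theta\ge0.\tag{1}$$

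Here $q$ is a nonnegative quadratic form in $(x,v)$ which is positive definite in $v$, the weight $a$ is positive, and $U$ is convex with bounded Hessian. In economic terms, (1) combines quadratic adjustment costs with increasing returns.

The functional is concave up to a threshold $\theta_c$, and an auxiliary function exists up to a threshold $\theta_G$. We prove that

$$\theta_G\le\theta_c\le K(U)\,\theta_G,$$

where $K(U)$ is the squared Gaussian cotype 2 constant of the seminorm $h\mapsto\sup_x(U''(x)h\cdot h)^{1/2}$. We also prove that, *for every $U$*, no smaller constant is valid for all costs. Our examples have an optimal extremal for each initial state. Thus the conclusion of the theorem of Blot and Hayek can persist, by a factor arbitrarily close to $K(U)$, beyond the range where its first hypothesis can be met.

Sections 1 and 2 contain the definitions and assumptions, and Section 3 discusses earlier work. The inequality above is proved in Section 4 and its sharpness in Section 5. Section 6 treats the worst case in dimension $n$. Section 7 shows that global changes of the state variable do not reduce the loss, and that the loss is unbounded for nonquadratic costs. The facts about seminorms that we need are proved in the Appendix.

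## 1. FRAMEWORK AND NOTIONS OF CONCAVITY

Lagrangians are defined on $\mathbb R_+\times\mathbb R^n\times\mathbb R^n$. We write $J_T(x)=\int_0^TL(t,x,\dot x)\,dt$, and $|\cdot|$ is the Euclidean norm. Symmetric matrices are ordered as quadratic forms.

**Definitions 1.**

(i) The problem is *concave* when, for every $T>0$, $J_T$ is concave on each set of $C^1$ curves with prescribed values at $0$ and $T$.

(ii) An *auxiliary function* for $L$ is a function $G\in C^1(\mathbb R_+\times\mathbb R^n)$ such that $L(t,x,v)-G_t(t,x)-G_x(t,x)\cdot v$ is concave in $(x,v)$ for every $t$.

(iii) A $C^1$ curve $\hat x$ is *(II)-optimal* when $J(\hat x)$ converges and $\limsup_{T\to\infty}J_T(x)\le J(\hat x)$ for every $C^1$ curve $x$ with $x(0)=\hat x(0)$.

Notion (iii) is the strongest of the five notions of optimality in [3]. If an auxiliary function exists, the problem is concave, since the integral of a total derivative depends only on the end values.

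In (1) we take

$$q(t,x,v)=P(t)(v-A(t)x)\cdot(v-A(t)x)+C(t)x\cdot x,$$

under the following assumptions.

- **(H1)** The matrices $P,A,C$ and the scalar $a$ are continuous on $\mathbb R_+$. The matrices $P$ and $C$ are symmetric, $P>0$, $C\ge0$ and $a>0$.
- **(H2)** $U\in C^2(\mathbb R^n)$ is convex and not affine, and $U''$ is bounded.

By completing the square, every nonnegative quadratic form which is positive definite in $v$ can be written in this way.

**Definition 2.** We denote by $\theta_c$ the supremum of the $\theta\ge0$ for which $L_\theta$ gives a concave problem, and by $\theta_G$ the supremum of the $\theta\ge0$ for which $L_\theta$ has an auxiliary function.

Both properties hold at $\theta=0$. Both are preserved when $\theta$ decreases, because $U$ is convex. We have $\theta_G\le\theta_c$.

## 2. NOTIONS ASSOCIATED TO THE RETURN FUNCTION

Let $g_1,g_2,\dots$ be independent standard Gaussian variables, and $g=(g_1,\dots,g_n)$. We set $m_k=\mathbb E\max_{i\le k}g_i^2$. It is classical that $m_k\sim2\log k$.

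**Definition 3.** For a nonzero seminorm $N$ on $\mathbb R^n$, $K(N)$ is the least constant $K$ such that

$$\sum_jN(z_j)^2\le K\ \mathbb E\,N\Big(\sum_jg_jz_j\Big)^2\tag{2}$$

for every finite family $(z_j)$ in $\mathbb R^n$. Under (H2) we set

$$N_U(h)=\sup_x\big(U''(x)h\cdot h\big)^{1/2},\qquad K(U)=K(N_U).$$

The number $K(N)^{1/2}\ge1$ is the Gaussian cotype 2 constant of $N$ [15]. It is invariant under linear changes of coordinates, and it is finite (Prop. A1).

A *majorant* of $N$ is a symmetric matrix $W$ such that $Wh\cdot h\ge N(h)^2$ for all $h$. A *tight frame* is a finite family $(z_j)$ with $\sum_jz_jz_j^T=I$.

In (2) it suffices to consider families which span $\mathbb R^n$, since arbitrarily small vectors can be added. A linear change of coordinates turns such a family into a tight frame. Then $\sum_jg_jz_j$ has the law of $g$, and $\sum_jN(z_j)^2\le\operatorname{tr}W$ for every majorant $W$. This gives the following remark.

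**Remark 1.** If every seminorm $N$ on $\mathbb R^n$ has a majorant with $\operatorname{tr}W\le\kappa\,\mathbb EN(g)^2$, then $K(N)\le\kappa$ for every nonzero seminorm on $\mathbb R^n$.

## 3. A BRIEF SURVEY OF RELATED RESULTS

Sufficiency under joint concavity is due, for control problems, to Mangasarian [9]. Auxiliary functions [3, 11] weaken this hypothesis, as do the Riccati inequalities of Zeidan [16] and Sorger [14]. Dacorogna [5] studied the convexity of scalar integral functionals directly, and characterized it for special integrands. We know of no earlier quantitative comparison between concavity of the functional and existence of an auxiliary function.

The closest quantitative results concern switched linear systems. Such a system may be stable without having a quadratic Lyapunov function (Dayawansa and Martin [6]). In discrete time, John's ellipsoid theorem [8] bounds the loss caused by using quadratic functions, both for the joint spectral radius [1, 2] and for storage functions [12]. John's factor $\sqrt n$ on norms corresponds to a factor $n$ on our parameter $\theta$. Our constant is exact for each $U$, and its worst value is smaller than $n$ by a factor asymptotic to $2\log n$.

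Several of our tools come from elsewhere. The separation argument of Section 4 follows the pattern of the factorization theorems of Pietsch and Maurey [10, 15], and it ends with the classical Jacobi–Riccati construction. Averaging by fast rotation is used for stabilization by Crauel, Damm and Ilchmann [4]. The order $n/\log n$ of $K$ for the maximum norm is classical. Lemma A1 is an argument of John's type, and Proposition A1 is an argument of Dvoretzky–Rogers type [7], included to obtain the leading constant. Two-dimensional questions analogous to Proposition A2 arise for the joint measurability of qubit measurements [13, 17].

## 4. AUXILIARY FUNCTIONS VIA GAUSSIAN VARIATIONS

In this section $N=N_U$. Let $\mathcal H$ be the space of Lipschitz curves $h:\mathbb R_+\to\mathbb R^n$ with compact support, with no condition on $h(0)$. We set $Q(h)=\int_0^\infty q(t,h,\dot h)\,dt$.

**Lemma 1.** *Under (H1) and (H2), $L_\theta$ gives a concave problem if and only if*

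$$\theta\int_0^\infty aN(h)^2\,dt\le Q(h)\quad\text{for all }h\in\mathcal H\text{ with }h(0)=0.\tag{3}$$

*In particular $\theta_c<+\infty$.*

*Proof.* Concavity means that

$$\theta\int_0^Ta\,U''(x)h\cdot h\,dt\le\int_0^Tq(t,h,\dot h)\,dt$$

for all $T$ and all $C^1$ curves $x,h$ with $h(0)=h(T)=0$. So (3) is sufficient.

Conversely, fix such an $h$ and $\varepsilon>0$. Since $U''$ is bounded and $h$ is uniformly continuous, some step function $x$ satisfies $U''(x)h\cdot h\ge N(h)^2-\varepsilon$ on $[0,T]$. We can make $x$ of class $C^1$ by changing it on a set of arbitrarily small measure. This gives (3) for $h$, and the Lipschitz case follows by density. $\square$

**Theorem 1.** *Under (H1) and (H2), if $0<\theta<\theta_c/K(U)$, then $L_\theta$ has an auxiliary function which is quadratic in $x$. Hence*

$$\theta_G\le\theta_c\le K(U)\,\theta_G.$$

*Proof.* Choose $\theta'>\theta$ and $K'>K(U)$ with $K'\theta'<\theta_c$.

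*Step 1: freeing the initial value.* Both $Q(h)^{1/2}$ and $(\int aN(h)^2)^{1/2}$ are seminorms on $\mathcal H$. Take $\theta_1\in(K'\theta',\theta_c)$ and apply (3) to $h(t)-(1-t)_+h(0)$. This gives

$$\Big(\theta_1\int_0^\infty aN(h)^2\,dt\Big)^{1/2}\le Q(h)^{1/2}+c|h(0)|,$$

with $c$ independent of $h$. Hence, for some $M>0$,

$$K'\theta'\int_0^\infty aN(h)^2\,dt\le Q_M(h):=Q(h)+M|h(0)|^2\qquad(h\in\mathcal H).\tag{4}$$

*Step 2: replacing $N^2$ by a quadratic form.* Lemma A2 provides majorants $W_1,\dots,W_m$ of $N$ such that

$$\min_i\operatorname{tr}(ZW_i)\le K'\,\mathbb EN(Z^{1/2}g)^2\quad\text{for every matrix }Z\ge0.\tag{5}$$

Let $\mathcal P$ be the set of measurable maps from $\mathbb R_+$ into the probability simplex of $\mathbb R^m$. It is convex and weak-$*$ compact in $L^\infty$. For $p\in\mathcal P$, the matrix $W_p(t)=\sum_ip_i(t)W_i$ is a majorant of $N$. The function

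$$\Phi(p,h)=Q_M(h)-\theta'\int_0^\infty a\,W_ph\cdot h\,dt$$

is affine and weak-$*$ continuous in $p$. We claim that some $p$ satisfies $\Phi(p,h)\ge0$ for all $h\in\mathcal H$.

By compactness, it suffices to treat finitely many curves $h_1,\dots,h_r$. Suppose that no $p$ works for them. Then the compact convex set $\{(\Phi(p,h_l))_l:p\in\mathcal P\}$ does not meet $\mathbb R_+^r$. By separation, there are $\lambda_l\ge0$ such that $\sum_l\lambda_l\Phi(p,h_l)<0$ for every $p$.

Consider the random curve $\xi=\sum_l\sqrt{\lambda_l}\,g_lh_l$. The vector $\xi(t)$ is Gaussian with covariance $Z(t)=\sum_l\lambda_lh_l(t)h_l(t)^T$, and $\mathbb EQ_M(\xi)=\sum_l\lambda_lQ_M(h_l)$. Let $p(t)$ select the first index $i$ minimizing $\operatorname{tr}(Z(t)W_i)$. By (5) and (4),

$$\sum_l\lambda_l\Phi(p,h_l)\ge\mathbb E\Big[Q_M(\xi)-K'\theta'\int_0^\infty aN(\xi)^2\,dt\Big]\ge0.$$

This contradiction proves the claim.

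*Step 3: continuity in time.* Since $P>0$ and $C\ge0$, Gronwall's lemma gives constants $c_k$ such that $\sup_{[0,k+1]}|h|^2\le c_kQ_M(h)$ on $\mathcal H$. Choose a continuous $\tilde p\in\mathcal P$ for which the errors $\int_k^{k+1}|\tilde p-p|\,dt$, $k\in\mathbb N$, are so small that

$$\Big|\int_0^\infty a\,(W_{\tilde p}-W_p)h\cdot h\,dt\Big|\le\Big(\frac1\theta-\frac1{\theta'}\Big)Q_M(h)\qquad(h\in\mathcal H).$$

With $W=W_{\tilde p}$, the quadratic form $\mathcal I(h)=Q_M(h)-\theta\int_0^\infty aWh\cdot h\,dt$ is nonnegative on $\mathcal H$.

*Step 4: the Riccati equation.* Put $\tilde C=C-\theta aW$, and solve the linear matrix system

$$\dot X=AX+P^{-1}Y,\qquad\dot Y=\tilde CX-A^TY,\qquad X(0)=I,\quad Y(0)=MI.$$

Suppose that $X(\tau)e=0$ with $e\ne0$. Let $h=Xe$ on $[0,\tau]$ and $h=0$ afterwards. Integration by parts shows that the bilinear form of $\mathcal I$ satisfies $\mathcal I(h,k)=Y(\tau)e\cdot k(\tau)$ for all $k\in\mathcal H$. Thus $\mathcal I(h)=0$. The Cauchy–Schwarz inequality then gives $\mathcal I(h,k)=0$ for all $k$, so that $Y(\tau)e=0$. This contradicts uniqueness for the linear system.

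Hence $S=YX^{-1}$ is of class $C^1$ on $\mathbb R_+$. It is symmetric, because $X^TY-Y^TX$ is constant and vanishes at $0$. It satisfies $\dot S=\tilde C-A^TS-SA-SP^{-1}S$.

Take $G(t,x)=-\frac12S(t)x\cdot x$. The Hessian of $-(L_\theta-G_t-G_x\cdot v)$ in the direction $(h,w)$ is

$$q(t,h,w)-\theta aU''(x)h\cdot h-\dot Sh\cdot h-2Sh\cdot w=\big|P^{1/2}(w-Ah-P^{-1}Sh)\big|^2+\theta a\,(W-U''(x))h\cdot h.$$

It is nonnegative because $W$ is a majorant of $N$. $\square$

Theorem 1 supplies the concavity hypothesis of ([3], Th. 7). The transversality hypothesis remains a separate condition on the extremal.

## 5. LOWER BOUNDS VIA FAST ROTATIONS

Fix $\delta>0$. Let $O:\mathbb R\to SO(n)$ be smooth, and assume that the skew-symmetric matrix $A=\dot OO^T$ and its derivative are bounded. Let $F\in C^2(\mathbb R^n)$, not necessarily convex, satisfy $\|F''\|\le M$. The next two lemmas concern

$$L(t,x,v)=e^{-\delta t}\big(-\tfrac12|v-A(t)x|^2+F(x)\big).\tag{6}$$

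We put $\varphi(h)=\sup_xF''(x)h\cdot h$. The first lemma derives concavity from a bound on time averages of $\varphi$. The second gives an obstruction to auxiliary functions which no rotation can remove.

**Lemma 2.** *Let $\mu\ge0$ and $\tau>0$ satisfy $(M+\mu)\tau<\min\{1,\delta^2/4-\mu\}$. Assume that*

$$\frac1\tau\int_s^{s+\tau}\varphi(O(t)y)\,dt\le\mu|y|^2\qquad(s\ge0,\ y\in\mathbb R^n).\tag{7}$$

*Then (6) gives a concave problem, and for every $\eta$ there is a (II)-optimal extremal starting from $\eta$.*

*Proof.* Let $h\in H^1(0,T)$ with $h(0)=0$, and write $h=e^{\delta t/2}O(t)y$. Then

$$\int_0^Te^{-\delta t}\big(|\dot h-Ah|^2-\varphi(h)\big)dt=\int_0^T\Big(|\dot y|^2+\frac{\delta^2}4|y|^2-\varphi(Oy)\Big)dt+\frac\delta2|y(T)|^2.$$

For fixed $t$, the function $\psi(t,z)=\varphi(O(t)z)-\mu|z|^2$ is a supremum of quadratic forms of norm at most $M+\mu$. Hence, for $s,t$ in an interval $I\subset[0,T]$,

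$$|\psi(t,y(t))-\psi(t,y(s))|\le(M+\mu)\int_I(|y|^2+|\dot y|^2).$$

Cut $[0,T]$ into intervals of length $\tau$, except for a possibly shorter first interval. If $s$ is the left end of one of these intervals $I$, then $\int_I\psi(t,y(s))\,dt\le0$. This follows from $y(0)=0$ for the first interval, and from (7) for the others. Summing, we obtain $c>0$, independent of $T$ and $h$, such that

$$\int_0^Te^{-\delta t}\big(|\dot h-Ah|^2-\varphi(h)\big)dt\ge c\int_0^T(|y|^2+|\dot y|^2)\,dt+\frac\delta2e^{-\delta T}|h(T)|^2.\tag{8}$$

For every curve $x$, the left side is at most $-J_T''(x)(h,h)$. So the problem is concave.

Let $E$ be the Hilbert space of curves with $h(0)=0$ and $\int_0^\infty e^{-\delta t}(|h|^2+|\dot h|^2)\,dt<\infty$. Since $A$ and $F''$ are bounded, $J$ is finite and continuous on $\eta+E$, and it is strongly concave there by (8). So it has a maximizer $\hat x$, which is an extremal.

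For $u=\dot{\hat x}-A\hat x$, the Euler–Lagrange equation reads $\dot u=\delta u-A^Tu-\nabla F(\hat x)$. Thus $e^{-\delta t/2}u$ belongs to $H^1(\mathbb R_+)$, and so tends to $0$. For any $C^1$ curve $h$ with $h(0)=0$, Taylor's formula and (8) give

$$J_T(\hat x+h)-J_T(\hat x)\le e^{-\delta T}\Big(-u(T)\cdot h(T)-\frac\delta4|h(T)|^2\Big)\le\frac{e^{-\delta T}|u(T)|^2}\delta\longrightarrow0.\qquad\square$$

We write $B_R$ for the open ball of radius $R$ centred at $0$.

**Lemma 3.** *Let $(z_j)$ be a tight frame, and let $x_j$ be points such that*

$$b:=\frac1n\sum_jF''(x_j)z_j\cdot z_j>\frac{\delta^2}4.$$

*Then (6) has no auxiliary function. More precisely, there is $R$ such that, whatever $t_0$, no $G\in C^1([t_0,\infty)\times B_R)$ makes $L-G_t-G_x\cdot v$ concave on $B_R\times B_R$ for all $t\ge t_0$.*

*Proof.* Fix $r>\max_j|x_j|$ and $R>r+1$, and suppose that $G=-e^{-\delta t}\Gamma$ is such a function. Then

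$$-\tfrac12|v-Ax|^2+F+\Gamma_t+\Gamma_x\cdot v-\delta\Gamma$$

is concave in $(x,v)$. It remains so after convolution in $(t,x)$ with a smooth probability density of small support. Denote this convolution by a bar, and let $S=\bar\Gamma_{xx}$. For all $h,w$,

$$-\overline{|w-Ah|^2}+\bar F''h\cdot h+(S_t+S_xv-\delta S)h\cdot h+2Sh\cdot w\le0.$$

At a given point, choose $w=\bar Ah+Sh$. The first term becomes $-|Sh|^2$ minus the variance of $Ah$ under the density. Let $\varepsilon\in(0,1)$. If the support is small enough, uniform continuity of $A$, and of $F''$ on $B_R$, gives

$$(S_t+S_xv)h\cdot h+|Sh|^2-\delta Sh\cdot h+2Sh\cdot\bar Ah+F''(x)h\cdot h\le\varepsilon|h|^2\tag{9}$$

for $t\ge t_0+1$, $|x|\le r$ and $|v|<R$. The matrix $\bar A$ is skew-symmetric, and $\|\bar A\|\le\alpha:=\sup\|A\|$.

Put $S_0(t)=S(t,0)$, $S_j(t)=S(t,x_j)$ and $\sigma=\frac1n\operatorname{tr}S_0$. Since $\operatorname{tr}(S_0\bar A)=0$, the trace of (9) at $x=v=0$ gives

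$$\dot\sigma+\sigma^2-\delta\sigma\le M+1.$$

Thus $\dot\sigma\le-\sigma^2/2$ whenever $|\sigma|$ is large. It follows that $\sigma$ is bounded above. It is also bounded below, since otherwise it would reach $-\infty$ in finite time.

Next we compare $S_j$ with $S_0$. By (9), $S_t+S_xv\le kI$, where $k=(\delta/2+\alpha)^2+M+1$. Let $\tau=2r/R$, and integrate this inequality along the segment from $0$ to $x$, and along the segment from $x$ to $0$, each travelled in time $\tau$. For large $t$ and $|x|\le r$ we get

$$S_0(t+\tau)-k\tau I\le S(t,x)\le S_0(t-\tau)+k\tau I.$$

Both $S_j(t)$ and $S_0(t)$ lie between these bounds. Therefore

$$\|S_j(t)-S_0(t)\|\le D(t):=n\big(\sigma(t-\tau)-\sigma(t+\tau)+2k\tau\big).$$

Since $\sigma$ is bounded, $D$ is bounded and its long-time mean is $2nk\tau$. The function $Y=\sum_jS_jz_j\cdot z_j$ is then bounded too.

Finally, apply (9) with $x=x_j$, $v=0$, $h=z_j$, and sum over $j$. We have

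$$|S_jz_j|^2-\delta S_jz_j\cdot z_j\ge-\frac{\delta^2}4|z_j|^2,\qquad\sum_j|z_j|^2=n,\qquad\sum_jS_0z_j\cdot\bar Az_j=0.$$

Hence $\dot Y+n(b-\delta^2/4)\le n\varepsilon+2n\alpha D$. Taking long-time means, and then letting $\varepsilon\to0$, we find

$$b-\frac{\delta^2}4\le\frac{8n\alpha kr}R.$$

This is false when $R$ is large. $\square$

**Theorem 2.** *Let $U$ satisfy (H2), and let $\delta>0$ and $0<K'<K(U)$. There exist a constant matrix $P_0>0$, a smooth periodic matrix $A(t)$, constant if $n\le2$, and $\theta^*>0$, such that*

$$L_\theta=e^{-\delta t}\big(-\tfrac12P_0(v-A(t)x)\cdot(v-A(t)x)+\theta U(x)\big)$$

*has the following properties.*

(i) *$L_{\theta^*}$ gives a concave problem, with a (II)-optimal extremal for every initial state.*

(ii) *For $\theta\ge\theta^*/K'$, $L_\theta$ has no auxiliary function. For some $R$, this remains true if concavity is only required on $B_R\times B_R$ and for large $t$.*

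*Hence $\theta_c\ge K'\theta_G>0$, and the constant $K(U)$ of Theorem 1 is the best possible for every $U$.*

*Proof.* Write $N=N_U$, and choose a spanning family $(z_j)$ which violates (2) with the constant $K'$. Make a linear change of coordinates which turns it into a tight frame. We shall take $P_0=I$ in the new coordinates.

Let $\mu_0=\frac1n\mathbb EN(g)^2$. By the definition of $N$, there are points $x_j$ such that

$$b_0:=\frac1n\sum_jU''(x_j)z_j\cdot z_j>K'\mu_0.$$

Choose $\mu_1\in(\mu_0,b_0/K')$, and then $\theta^*$ such that

$$\theta^*\mu_1<\frac{\delta^2}4<\frac{\theta^*b_0}{K'}.\tag{10}$$

The mean of $N(Oy)^2$ for the Haar measure of $SO(n)$ is $\mu_0|y|^2$. The functions $O\mapsto N(Oy)^2$, $|y|=1$, are equicontinuous. So this mean can be approximated, uniformly in such $y$, by the mean for a finitely supported probability. Since $SO(n)$ is connected, a smooth loop can rest at each point of the support for nearly the prescribed fraction of its period. We obtain a smooth $1$-periodic $O_1$ such that

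$$\int_0^1N(O_1(t)y)^2\,dt\le\mu_1|y|^2\qquad(y\in\mathbb R^n).$$

For $n=2$ we take the rotation of angle $2\pi t$, and for $n=1$ the identity.

Let $O(t)=O_1(\omega t)$. For large $\omega$, Lemma 2 applies to $F=\theta^*U$, with $\mu=\theta^*\mu_1$ and $\tau=1/\omega$. This proves (i). By (10), Lemma 3 applies to $F=(\theta^*/K')U$. This proves (ii) for $\theta=\theta^*/K'$, and larger values follow from the convexity of $U$. Finally $\theta_G>0$ by Theorem 1. $\square$

**Corollary 1.** *Let $U$ satisfy (H2). Then $\theta_G=\theta_c$ for all data satisfying (H1) if and only if $N_U^2$ is a quadratic form.*

*Proof.* By Theorems 1 and 2, the first property means that $K(U)=1$. If $N_U^2$ is quadratic, (2) is an equality with $K=1$. Conversely, if $K(U)=1$, Lemma A1 gives a majorant with $\mathbb E(Wg\cdot g-N_U(g)^2)\le0$. The integrand is continuous and nonnegative, so it vanishes identically. $\square$

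**Example.** By Corollary 1, nothing is lost when $U$ is radial or of the form $\sum_iu_i(x_i)$. The situation is different for the logit surplus $U(x)=\log\sum_ie^{x_i}$, $n\ge2$. Here $U''(x)h\cdot h$ is the variance of the $h_i$ under weights proportional to $e^{x_i}$, so that

$$N_U(h)=\tfrac12\big(\max_ih_i-\min_ih_i\big).$$

Let $(e_i)$ be the canonical basis, and test (2) on the vectors $(e_i-e_j)/\sqrt n$, $i<j$. The left side is $(n-1)/2$. The Gaussian sum has the law of the projection of $g$ orthogonal to $(1,\dots,1)$, so the expectation on the right is at most $m_n$. Hence

$$K(U)\ge\frac{n-1}{2m_n}\sim\frac n{4\log n}.$$

## 6. THE WORST CASE IN DIMENSION $n$

Let $\kappa_n$ be the supremum of $\theta_c/\theta_G$ over all data on $\mathbb R^n$ which satisfy (H1), (H2) and $\theta_c>0$. By Theorems 1 and 2, $\kappa_n=\sup_UK(U)$. For a fixed $\delta>0$, let $\rho_n\le\kappa_n$ be the same supremum restricted to autonomous discounted problems, that is, to $L_\theta=e^{-\delta t}\ell_\theta(x,v)$.

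**Lemma 4.** *Let $(e_j)$ be an orthonormal basis and $\varepsilon>0$. There is a smooth compactly supported $V$ such that $V''(3e_j)=e_je_j^T$ for all $j$, and*

$$-\varepsilon|h|^2\le V''(x)h\cdot h\le\max_j(e_j\cdot h)^2+\varepsilon|h|^2\qquad(x,h\in\mathbb R^n).$$

*Proof.* Let $\chi$ be smooth, with values in $[0,1]$, supported in $B_1$ and equal to $1$ near $0$. Let $f(s)=r\sqrt{r^2+s^2}$ with $r>0$ small. Then $0\le f''\le1=f''(0)$, while $f$ and $f'$ are $O(r)$ on $[-1,1]$. Set

$$V(x)=\sum_j\chi(x-3e_j)\,f(e_j\cdot x-3).$$

The terms have disjoint supports, and the Hessian of the $j$-th term is $\chi f''e_je_j^T+O(r)$, with no error at $3e_j$. $\square$

**Theorem 3.** *We have $\kappa_1=\rho_1=1$, $\kappa_n\ge n/m_n$ for all $n$, and*

$$\kappa_2=\rho_2=\frac{2\pi}{\pi+2},\qquad\kappa_n\sim\rho_n\sim\frac n{2\log n}\quad(n\to\infty).$$

*Proof.* The case $n=1$ follows from Corollary 1. The other upper bounds follow from Remark 1 and Propositions A1 and A2.

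The function $U_\varepsilon=V+\frac\varepsilon2|x|^2$ satisfies (H2), and

$$\max_j(e_j\cdot h)^2\le N_{U_\varepsilon}(h)^2\le\max_j(e_j\cdot h)^2+2\varepsilon|h|^2.$$

Testing (2) on $(e_j)$ gives $K(U_\varepsilon)\ge n/(m_n+2\varepsilon n)$. Hence $\kappa_n\ge n/m_n$. The mean of $\max\{\cos^2,\sin^2\}$ is $\frac12+\frac1\pi$, so $m_2=1+2/\pi$. This gives the value of $\kappa_2$. Moreover $\rho_2=\kappa_2$, because $A$ is constant in Theorem 2 when $n=2$.

It remains to bound $\rho_n$ from below. Let $n=2m\ge4$, and identify $\mathbb R^n$ with $\mathbb C^m$. Let $f_1,\dots,f_m$ be the discrete Fourier basis, whose coordinates all have modulus $m^{-1/2}$. For $(e_j)$ take the real orthonormal basis formed by the vectors $f_l$ and $if_l$. Let

$$O_1(t)=\operatorname{diag}(e^{i\nu_1t},\dots,e^{i\nu_mt}),$$

with rationally independent $\nu_k$.

Fix a unit vector $y$. By Weyl's equidistribution theorem, the time mean of $\max_j(e_j\cdot O_1(t)y)^2$ is $\mathbb E\max_jX_j^2$, where

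$$X_j=m^{-1/2}\sum_k|y_k|\cos(\phi_k+c_{jk}).$$

Here the $\phi_k$ are independent uniform angles, and the $c_{jk}$ are constants. Since $\mathbb Ee^{\lambda\cos\phi_k}\le e^{\lambda^2/4}$, we have $\mathbb Ee^{\lambda X_j}\le e^{\lambda^2/(2n)}$. For $0<s<1/2$, take $\lambda=\sqrt{2sn}\,g_1$ and average over $g_1$. This gives $\mathbb Ee^{snX_j^2}\le(1-2s)^{-1/2}$. By Jensen's inequality,

$$sn\,\mathbb E\max_jX_j^2\le\log\big(n(1-2s)^{-1/2}\big).$$

With $1-2s=1/\log n$, we obtain

$$\mathbb E\max_jX_j^2\le\gamma_n:=\frac{2\log n+\log\log n}{n\,(1-1/\log n)}.$$

By equicontinuity, the time means converge uniformly in the unit vector $y$. Since $O_1$ is a group of isometries, there is $T_0$ such that the mean of $N_{U_\varepsilon}(O_1(t)y)^2$ over every interval of length $T_0$ is at most $\mu_1|y|^2$, where $\mu_1=\gamma_n+3\varepsilon$.

Let $0<K'<1/\mu_1$, and choose $\theta^*$ as in (10) with $b_0=1$. Take $O(t)=O_1(\omega t)$ with $\omega$ large, so that $A$ is constant. Lemma 2 applies to $\theta^*U_\varepsilon$. Lemma 3 applies to $(\theta^*/K')U_\varepsilon$, with $z_j=e_j$ and $x_j=3e_j$. Thus $\rho_n\ge K'$, and in the limit $\rho_n\ge1/\gamma_n$.

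For odd $n$, add one state variable which enters the Lagrangian only through $-\frac12e^{-\delta t}v_n^2$. Neither threshold changes, so $\rho_n\ge\rho_{n-1}$. $\square$

We have not determined whether $\kappa_n=n/m_n$ for $n\ge3$.

## 7. CHANGES OF VARIABLE AND NONQUADRATIC COSTS

One might try to recover the loss by changing the state variable before testing concavity. A global change of variable cannot do so.

**Proposition 1.** *Under (H1) and (H2), let $\Psi\in C^1(\mathbb R_+\times\mathbb R^n,\mathbb R^n)$ be such that each $\Psi(t,\cdot)$ is a diffeomorphism of $\mathbb R^n$ onto a convex open set. Let $G$ be of class $C^1$. If, for every $t$, $L_\theta-G_t-G_x\cdot v$ is a concave function of $(y,w)=(\Psi,\Psi_t+\Psi_xv)$, then $G$ is an auxiliary function for $L_\theta$.*

*Proof.* Fix $t$. Let $D$ be the image of $\Psi(t,\cdot)$, let $\Xi=P(t)^{1/2}\Psi(t,\cdot)^{-1}$, and put $H(y)=\Xi'(y)^T\Xi'(y)$. Replace $w$ by $\lambda w$, divide by $\lambda^2$, and let $\lambda\to\infty$. We find that $H(y)w\cdot w$ is convex on $D\times\mathbb R^n$. Hence, for every $p$, the function

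$$H(y)^{-1}p\cdot p=\sup_w\big(2p\cdot w-H(y)w\cdot w\big)$$

is nonnegative and concave in $y$.

Suppose that $D$ has a boundary point $y_1$. Take $y_0\in D$, and put $y_s=(1-s)y_0+sy_1$ for $0\le s<1$. Concavity gives $H(y_s)\le H(y_0)/(1-s)$. So the curve $\Xi(y_s)$ has finite length, and converges in $\mathbb R^n$ as $s\to1$. Then $y_s$ converges in $D$, which is absurd.

Hence $D=\mathbb R^n$. A nonnegative concave function on $\mathbb R^n$ is constant, so $H$ is constant. Therefore $\Xi$ is an isometry between Euclidean spaces, and it is affine. As this holds for every $t$, the map $(x,v)\mapsto(y,w)$ is affine, and it preserves concavity. $\square$

The last result shows that Theorem 1 has no analogue for general convex costs, even for a return with $K(U)=1$.

**Proposition 2.** *Let $n=2$, $\delta>0$ and $\Lambda>0$. There is a smooth concave function $\ell(x,v)$, with bounded Hessian and $\ell_{vv}=-I$, such that $e^{-\delta t}(\ell+\frac\theta2|x|^2)$ gives a concave problem for $\theta=\Lambda$, and has no auxiliary function for $\theta>1+\delta^2/4$.*

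*Proof.* Define $c$ by $c(\frac12-\frac1\pi)=\Lambda$, and take $V$ from Lemma 4 with $\varepsilon=1/c$. Let $A$ generate a rotation of constant speed. The function

$$\ell=-\tfrac12|v-Ax|^2+cV(x)-\tfrac{c+1}2|x|^2$$

is concave. The resulting Lagrangian has the form (6), with

$$\varphi(h)\le c\max_j(e_j\cdot h)^2+(\theta-c)|h|^2.$$

The mean of the right side over one rotation is $(\theta-\Lambda)|h|^2$. For $\theta=\Lambda$ and a large speed, Lemma 2 applies with $\mu=0$. In Lemma 3, the choice $z_j=e_j$, $x_j=3e_j$ gives $b=\theta-1$. $\square$

## 8. APPENDIX: QUADRATIC MAJORANTS OF A SEMINORM

Throughout, $N$ is a nonzero seminorm on $\mathbb R^n$.

**Lemma A1.** *There are a majorant $W$ of $N$ and a tight frame $(z_j)$ such that $Wz_j\cdot z_j=N(z_j)^2$ for all $j$. In particular $\operatorname{tr}W\le K(N)\,\mathbb EN(g)^2$.*

*Proof.* The majorants form a nonempty closed set of positive semidefinite matrices, so one of them, $W$, has least trace. The set $\mathcal C$ of unit vectors $u$ with $Wu\cdot u=N(u)^2$ is compact and nonempty.

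Suppose that $I/n$ is not in the convex hull of $\{uu^T:u\in\mathcal C\}$. After separating and subtracting a multiple of $I$, we get a symmetric $H$ with $\operatorname{tr}H<0$ and $Hu\cdot u>0$ on $\mathcal C$. For small $s>0$, $W+sH$ is then a majorant of smaller trace, a contradiction.

So suitable multiples of finitely many vectors of $\mathcal C$ form a tight frame. For this frame $\operatorname{tr}W=\sum_jN(z_j)^2$, and (2) applies. $\square$

**Lemma A2.** *For every $K'>K(N)$, there are finitely many majorants $W_i$ of $N$ satisfying (5).*

*Proof.* Assume first that $N$ is a norm, and let $Z\ge0$ have trace $1$. For $s>0$, Lemma A1 applied to $N\circ(Z+sI)^{1/2}$ gives a majorant $W$ of $N$ such that

$$\operatorname{tr}(ZW)\le\operatorname{tr}((Z+sI)W)\le K(N)\,\mathbb EN\big((Z+sI)^{1/2}g\big)^2.$$

For small $s$, the right side is strictly less than the positive number $K'\,\mathbb EN(Z^{1/2}g)^2$. With this $W$ fixed, the strict inequality $\operatorname{tr}(ZW)<K'\,\mathbb EN(Z^{1/2}g)^2$ persists near $Z$. Compactness and homogeneity in $Z$ give the result.

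In general, let $\Pi$ be the orthogonal projection onto $(\ker N)^\perp$, so that $N=N\circ\Pi$. Apply the first case on that subspace, and use the matrices $\Pi W_i\Pi$. $\square$

**Proposition A1.** *For $1\le k\le n$, $N$ has a majorant such that*

$$\operatorname{tr}W\le\big(\sqrt k+\sqrt{n/m_k}\big)^2\,\mathbb EN(g)^2.$$

*For $k=\lceil n/\log^2n\rceil$, this factor is asymptotic to $n/(2\log n)$.*

*Proof.* Normalize so that $\mathbb EN(g)^2=1$. Choose an orthonormal basis in which each $e_i$ maximizes $N$ among the unit vectors orthogonal to $e_1,\dots,e_{i-1}$. Write $g=\sum_ig_ie_i$, and condition on all the $|g_i|$. Select an index maximizing $g_i^2N(e_i)^2$, and average over the signs of the other coordinates. Jensen's inequality gives

$$1\ge\mathbb E\max_ig_i^2N(e_i)^2.$$

Hence $N(e_1)\le1$ and $N(e_k)^2\le1/m_k$. If $\Pi$ is the orthogonal projection onto the span of $e_1,\dots,e_k$, it follows that $N(h)\le|\Pi h|+|h|/\sqrt{m_k}$.

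Put $\alpha=\sqrt k$ and $\beta=\sqrt{n/m_k}$. By the Cauchy–Schwarz inequality,

$$W=(\alpha+\beta)\Big(\frac\Pi\alpha+\frac I{m_k\beta}\Big)$$

is a majorant, and its trace is $(\alpha+\beta)^2$. The last assertion follows from $m_k\sim2\log k$. $\square$

**Proposition A2.** *If $n=2$, then $N$ has a majorant with $\operatorname{tr}W\le\frac{2\pi}{\pi+2}\,\mathbb EN(g)^2$.*

*Proof.* If $N$ is not a norm, then $N^2$ is a quadratic form and the result is immediate. Otherwise take $W>0$ and $(z_j)$ from Lemma A1. We parametrize unit vectors, up to sign, by their angle modulo $\pi$. The function $d(h)=Wh\cdot h-N(h)^2$ is nonnegative, and we call *gaps* the maximal open arcs on which it is positive.

Every gap has length at most $\pi/2$. Otherwise its midpoint $e$ would satisfy $(z_j\cdot e)^2<|z_j|^2/2$ for all nonzero $z_j$, and summing over $j$ would give $1<1$.

Let $u$ be a unit vector with $d(u)=0$. A subgradient of $N$ at $u$ is also a subgradient of $h\mapsto(Wh\cdot h)^{1/2}$ there. It therefore equals $Wu/(Wu\cdot u)^{1/2}$. Consequently, if $u^\perp$ is a unit vector orthogonal to $u$,

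$$d(h)\le Wh\cdot h-\frac{(Wu\cdot h)^2}{Wu\cdot u}=\min_sW(h-su)\cdot(h-su)\le(h\cdot u^\perp)^2\,Wu^\perp\cdot u^\perp.$$

Consider a gap of length $\alpha$, with ends $u_1,u_2$. The largest eigenvalue of $\sum_iu_i^\perp(u_i^\perp)^T$ is $1+\cos\alpha$. Using the nearer end on each half of the gap, we get

$$\int_{\rm gap}d\le\Big(\sum_iWu_i^\perp\cdot u_i^\perp\Big)\int_0^{\alpha/2}\sin^2t\,dt\le\frac{\alpha f(\alpha)}4\operatorname{tr}W,$$

where $f(\alpha)=(1+\cos\alpha)(\alpha-\sin\alpha)/\alpha$.

We check that $f$ is nondecreasing on $(0,\pi/2]$. On this interval $\tan(t/2)\le2t/\pi$, that is, $t\sin t\ge\frac\pi2(1-\cos t)$. Integration gives $\sin\alpha-\alpha\cos\alpha\ge\frac\pi2(\alpha-\sin\alpha)$. Hence

$$\frac{f'(\alpha)}{f(\alpha)}=\frac{\sin\alpha-\alpha\cos\alpha}{\alpha(\alpha-\sin\alpha)}-\tan\frac\alpha2\ge\frac\pi{2\alpha}-1\ge0.$$

So $f\le f(\pi/2)=1-2/\pi$. The gaps have total length at most $\pi$, whence $\int_0^\pi d\le\frac{\pi-2}4\operatorname{tr}W$. In polar coordinates,

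$$\mathbb EN(g)^2=\operatorname{tr}W-\frac2\pi\int_0^\pi d\ \ge\ \frac{\pi+2}{2\pi}\operatorname{tr}W.\qquad\square$$

## REFERENCES

[1] T. Ando and M.-H. Shih, Simultaneous Contractibility. *SIAM J. Matrix Anal. Appl.* **19** (1998) 487-498.

[2] V.D. Blondel, Y. Nesterov and J. Theys, On the Accuracy of the Ellipsoid Norm Approximation of the Joint Spectral Radius. *Linear Algebra Appl.* **394** (2005) 91-107.

[3] J. Blot and N. Hayek, Sufficient Conditions for Infinite-Horizon Calculus of Variations Problems. *ESAIM: COCV* **5** (2000) 279-292.

[4] H. Crauel, T. Damm and A. Ilchmann, Stabilization of Linear Systems by Rotation. *J. Differential Equations* **234** (2007) 412-438.

[5] B. Dacorogna, Convexity of Certain Integrals of the Calculus of Variations. *Proc. Roy. Soc. Edinburgh Sect. A* **107** (1987) 15-26.

[6] W.P. Dayawansa and C.F. Martin, A Converse Lyapunov Theorem for a Class of Dynamical Systems which Undergo Switching. *IEEE Trans. Automat. Control* **44** (1999) 751-760.

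[7] A. Dvoretzky and C.A. Rogers, Absolute and Unconditional Convergence in Normed Linear Spaces. *Proc. Nat. Acad. Sci. USA* **36** (1950) 192-197.

[8] F. John, Extremum Problems with Inequalities as Subsidiary Conditions, in *Studies and Essays Presented to R. Courant*. Interscience, New York (1948) 187-204.

[9] O.L. Mangasarian, Sufficient Conditions for the Optimal Control of Nonlinear Systems. *SIAM J. Control* **4** (1966) 139-152.

[10] B. Maurey, Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* **11** (1974).

[11] Z. Nehari, Sufficient Conditions in the Calculus of Variations and in the Theory of Optimal Control. *Proc. Amer. Math. Soc.* **39** (1973) 535-539.

[12] M. Philippe, R. Essick, G. Dullerud and R. Jungers, Extremal Storage Functions and Minimal Realizations of Discrete-Time Linear Switching Systems. arXiv:1609.05779 (2016).

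[13] M.J. Renner, Compatibility of Generalized Noisy Qubit Measurements. *Phys. Rev. Lett.* **132** (2024) 250202.

[14] G. Sorger, Sufficient Conditions for Nonconvex Control Problems with State Constraints. *J. Optim. Theory Appl.* **62** (1989) 289-310.

[15] N. Tomczak-Jaegermann, *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*. Longman, Harlow (1989).

[16] V. Zeidan, First and Second Order Sufficient Conditions for Optimal Control and the Calculus of Variations. *Appl. Math. Optim.* **11** (1984) 209-226.

[17] Y. Zhang and E. Chitambar, Exact Steering Bound for Two-Qubit Werner States. *Phys. Rev. Lett.* **132** (2024) 250201.
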